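\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Px}{\P_X}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pphi}{\mathcal{P}_\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RL}{(\mathrm{R}\Rightarrow L_p)}
\newcommand{\LR}{(L_p\Rightarrow\mathrm{R})}

\title{\textbf{Exact Conditions for Risk Consistency to Imply Lp-Consistency and their Consequences for Learning with Heavy Tails}}
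\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk consistency is known to imply $L_p$-consistency for convex, distance-based losses of growth type $p$ if the Bayes function is unique and the output has a finite $p$-th moment. We replace these hypotheses by a necessary and sufficient condition that applies to arbitrary loss functions, shifted or not. For convex, distance-based losses of growth type 1, it reduces to the integrability of a conditional interquantile range, which answers a question of K\"ohler. For every growth type, we also determine exactly which moment conditions make either kind of consistency imply the other. Finally, we prove that support vector machines are $L_p$-consistent when the two kinds are equivalent, and that no learning method is $L_p$-consistent on a moment class on which they are not. In particular, for $p\ne2$ no method can do with a weaker moment than the $p$-th.

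\vspace*{1ex}\noindent\textbf{Keywords:} consistency, regression, self-calibration, heavy tails, support vector machines
\end{abstract}

\section{Introduction}

Suppose that a real output $Y$ is to be predicted from an input $X$, and that the distribution $\P$ of $(X,Y)$ is known only through a data set $D_n$ of $n$ independent observations. A loss function $L$ specifies the task through the \emph{risk}
\[
\mathcal R_{L,\P}(f):=\E\,L(X,Y,f(X)).
\]
The infimum $\mathcal R^*_{L,\P}$ of the risk over all measurable $f$ is the \emph{Bayes risk}, and a minimizer $f^*$ is a \emph{Bayes function}. Conditional means, quantiles and expectiles arise in this way. A method that produces predictors $f_n$ is \emph{risk consistent} if $\mathcal R_{L,\P}(f_n)\to\mathcal R^*_{L,\P}$ in probability, and \emph{$L_p$-consistent} if $\|f_n-f^*\|_{L_p(\Px)}\to0$ in probability. Learning theory usually supplies the first property, while a user interested in $f^*$ itself needs the second.

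The most general passage from the first to the second that we know of is Theorem~3.2 of \citet{koehler2024}.\footnote{Numbers of statements refer to the arXiv version of March 2023.} It requires a convex, distance-based loss of lower growth type $p$, a unique Bayes function in $L_p(\Px)$, and a finite Bayes risk. For losses of growth type $p$, this forces $\E|Y|^p<\infty$. The same paper shows that the implication can fail for shifted losses without this moment, and gives a substitute condition for the pinball loss. It leaves two questions open. Is there a substitute condition for general losses? And might support vector machines (SVMs) be $L_1$-consistent even where the implication fails?

In Section~\ref{sec:conn}, we give a necessary and sufficient condition for the implication, without convexity, uniqueness or moments (Theorem~\ref{thm:main}). We then make it explicit for convex, distance-based losses. For a single distribution, this leads to conditions on conditional quantiles (Theorems~\ref{thm:one} and~\ref{thm:p}), which answer the first question. For classes defined by a moment condition, it leads to inequalities for the second differences of the loss (Theorem~\ref{thm:moment}). In Section~\ref{sec:svm}, we show that these inequalities also decide whether an $L_p$-consistent method exists at all (Theorem~\ref{thm:learn}). The answer to the second question is that neither SVMs nor any other method can be $L_1$-consistent for all distributions with a unique, integrable Bayes function.

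Our concern throughout is the assumptions on $\P$ and $L$. We do not study rates, and we do not try to optimize the conditions on regularization parameters.

\section{Prerequisites}\label{sec:pre}

Let $\X$ be a complete separable metric space and $\P$ a Borel probability measure on $\X\times\R$, with marginal $\Px$ and conditional distributions $\P(\cdot\,|\,x)$. Measurability on $\X$ refers to the $\Px$-completion of the Borel $\sigma$-algebra. A \emph{loss function} is a Borel function $L\colon\X\times\R\times\R\to[0,\infty)$. Its \emph{shifted version} is $L^\star(x,y,t):=L(x,y,t)-L(x,y,0)$, see \citet{huber1967} and \citet{christmann2009}. To treat both at once, we let $\ell$ be either $L$ or $L^\star$ and use the inner risks of \citet{steinwart2007},
\[
\C_x(t):=\int\ell(x,y,t)\dd\P(y\,|\,x).
\]

\begin{ass}\label{ass:gen}
For $\Px$-almost all $x$, the function $\C_x$ is well defined on $\R$ with values in $(-\infty,\infty]$ and attains a finite minimum.
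\end{ass}

We set $\C_x:=0$ on the exceptional null set. Let $M(x)$ be the set of minimizers of $\C_x$, and put
\[
\Delta_x(t):=\C_x(t)-\min\C_x,\quad d_x(t):=\operatorname{dist}(t,M(x)),\quad
\Ex(f):=\int\Delta_x(f(x))\dd\Px(x).
\]
If the Bayes risk of $\ell$ is finite, then $\Ex(f)$ is the excess risk $\mathcal R_{\ell,\P}(f)-\mathcal R^*_{\ell,\P}$, with risks understood as iterated integrals. In general, we call $f$ a Bayes function if $\Ex(f)=0$. By measurable selection (Appendix~\ref{app:gen}), Bayes functions exist, and there is almost surely only one if and only if $M(x)$ is almost surely a singleton. In that case $d_x(t)=|t-f^*(x)|$.

\begin{dfn}
Let $p\in(0,\infty)$. We say that $\P$ satisfies $\RL$ if, for every sequence of measurable functions $f_n\colon\X\to\R$,
\[
\Ex(f_n)\to0\qquad\Longrightarrow\qquad\int d_x(f_n(x))^p\dd\Px(x)\to0.
\]
We say that $\P$ satisfies $\LR$ if the reverse implication holds for every such sequence.
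\end{dfn}

Both properties are $\eps$-$\delta$ statements for a fixed $\P$. They therefore carry over to data-dependent predictors, with convergence in probability or almost surely.

\begin{dfn}
A loss is \emph{distance-based} if $L(x,y,t)=\psi(y-t)$ for some $\psi\colon\R\to[0,\infty)$ with $\psi(0)=0$, and it is then \emph{convex} if $\psi$ is. It has \emph{lower growth type} $p$ if $\psi(r)\ge c_0|r|^p-1$ for some $c_0>0$ and all $r$. It has \emph{growth type} $p$ if, in addition, $\psi(r)\le C_0(|r|^p+1)$ for some $C_0$ and all $r$.
\end{dfn}

The \emph{$\beta$-quantile} of a distribution function $F$ is $\inf\{t:F(t)\ge\beta\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Exact Connection between Lp- and Risk Consistency}\label{sec:conn}

Section~\ref{sec:gen} contains the general criterion. We evaluate it for single distributions in Section~\ref{sec:shift} and for moment classes in Section~\ref{sec:moment}.

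\subsection{A criterion for general loss functions}\label{sec:gen}

Earlier results give sufficient conditions. The asymptotic calibration theorem of \citet[Theorem~2.8]{steinwart2007} needs an integrable bound on the excess inner risk of the target, which $d_x(t)^p$ does not have. That theory yields convergence of the predictors in probability \citep[Corollary~3.62]{steinwart2008}. \citet{hable2014} obtained $L_1$-convergence for the pinball loss if $\E|Y|<\infty$, and \citet{koehler2024} extended this as described above. Quantitative bounds under additional hypotheses are due to \citet{steinwart2011} and \citet{mao2025}, among others.

For $K>0$, define
\[
h_K(x):=\sup\bigl\{d_x(t)^p-K\Delta_x(t)\,:\,\Delta_x(t)<\infty,\ K\,\Px(\{x\})\,\Delta_x(t)\le1\bigr\}\in[0,\infty].
\]
The last constraint matters only at atoms of $\Px$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:gen} hold and let $p\in(0,\infty)$. The following are equivalent.
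\begin{enumerate}[label=(\alph*)]
\item $\P$ satisfies $\RL$.
\item $h_K\in L_1(\Px)$ for some $K>0$, and, for $\Px$-almost all $x$, every real sequence with $\Delta_x(t_n)\to0$ satisfies $d_x(t_n)\to0$.
\item $\int h_K\dd\Px\to0$ as $K\to\infty$.
\end{enumerate}
Moreover, every measurable $f$ with $K\Ex(f)\le1$ satisfies
\begin{equation}\label{eq:bound}
\int d_x(f(x))^p\dd\Px(x)\le K\Ex(f)+\int h_K\dd\Px .
\end{equation}
\end{thm}

Domination up to an integrable remainder, and the cutting argument that shows its necessity, are familiar from the inclusion theorems for Musielak--Orlicz spaces \citep[\S8]{musielak1983}. Theorem~\ref{thm:main} adapts that idea to excess risks. As a first consequence, the loss in Theorem~3.2 of \citet{koehler2024} need not be convex or distance-based, and the Bayes function need not be unique or integrable.

\begin{cor}\label{cor:regular}
Let $p\in(0,\infty)$ and let $L$ be lower semicontinuous in its last argument. Assume that $L(x,y,t)\ge c|y-t|^p-b(x,y)$ for some $c>0$ and some $\P$-integrable $b\ge0$, and that $\mathcal R^*_{L,\P}<\infty$. Then Assumption~\ref{ass:gen} holds for $\ell=L$, and $\P$ satisfies $\RL$.
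\end{cor}

\subsection{Explicit criteria for shifted loss functions}\label{sec:shift}

We next drop the finiteness of the Bayes risk. The following is assumed in the rest of the paper.

\begin{ass}\label{ass:convex}
The loss $L$ is convex and distance-based of growth type $p\in[1,\infty)$, and $\ell=L^\star$. Almost every $\P(\cdot\,|\,x)$ has a finite moment of order $p-1$, and the Bayes function $f^*$ is almost surely unique.
\end{ass}

The conditional moment only makes $\C_x$ finite, and it is no restriction if $p=1$. Assumption~\ref{ass:gen} then holds automatically, see Appendix~\ref{app:shift}.

For $p=1$, the slopes $a_\pm:=\lim_{r\to\infty}\psi(\pm r)/r$ exist in $(0,\infty)$. It turns out that the loss matters only through
\[
\tau:=\frac{a_+}{a_++a_-}.
\]
This is the quantile level for a pinball loss, and it is $1/2$ for the Huber, logistic and $\eps$-insensitive losses.

\begin{thm}\label{thm:one}
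Let $p=1$ and let $q_\beta(x)$ be the $\beta$-quantile of $\P(\cdot\,|\,x)$. Then $\P$ satisfies $(\mathrm R\Rightarrow L_1)$ if and only if
\[
q_{\tau+\alpha}-q_{\tau-\alpha}\in L_1(\Px)\qquad\text{for some }0<\alpha<\min\{\tau,1-\tau\}.
\]
\end{thm}

Since $\psi$ is Lipschitz continuous here, $(L_1\Rightarrow\mathrm R)$ always holds. The theorem thus characterizes the equivalence of the two kinds of consistency. For the pinball loss, Theorem~3.9 of \citet{koehler2024} offers two sufficient conditions. The first is $\E|Y|<\infty$, which makes every $q_\beta$ integrable by Markov's inequality. The second implies that $q_{\tau+\alpha}-q_{\tau-\alpha}$ is essentially bounded for small $\alpha$.

For $p>1$, a single quantile of the absolute residual, at an arbitrarily low level, can take the place of the $p$-th moment.

\begin{thm}\label{thm:p}
Let $p>1$ and let $\sigma_\alpha(x)$ be the $\alpha$-quantile of $|Y-f^*(x)|$ given $X=x$.
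\begin{enumerate}[label=(\roman*)]
\item If $\sigma_\alpha\in L_p(\Px)$ for some $\alpha\in(0,1)$, then $\P$ satisfies $\RL$.
\item The converse holds if $p<2$ and if, outside a compact interval, $\psi$ is twice continuously differentiable with $\psi''(r)\le C|r|^{p-2}$.
\end{enumerate}
\end{thm}

\begin{exa}\label{ex:cauchy}
Let $Y=g(X)+s(X)Z$, where $s>0$ and $Z$ is standard Cauchy and independent of $X$. Take any convex, distance-based loss of growth type $p=1$, or take $\psi(r)=|r|^p$ with $1<p<2$. The positive density makes the Bayes function unique, and the quantities in the two theorems are positive multiples of $s$. Hence $\RL$ holds if and only if $s\in L_p(\Px)$. The results of \citet{koehler2024} cover this model only for the pinball loss and essentially bounded $s$.
\end{exa}

\subsection{Explicit criteria under moment conditions}\label{sec:moment}

We now ask which moment conditions can replace $\E|Y|^p<\infty$.

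\begin{dfn}
A \emph{weak moment function} is an even function $\varphi\colon\R\to[1,\infty)$, nondecreasing on $[0,\infty)$, such that
\[
\varphi(2r)\le C\varphi(r),\qquad |r|^{p-1}\le C\varphi(r),\qquad \lim_{r\to\infty}\varphi(r)/r^p=0.
\]
The class $\Pphi$ consists of all $\P$ with $\E\,\varphi(Y)<\infty$ whose Bayes function is unique and lies in $L_p(\Px)$.
\end{dfn}

Examples are $1+|r|^s$ with $p-1\le s<p$, and $1+|r|^p/\log(e+|r|)$. The answer depends on the second differences
\[
S(r,t):=\psi(r+t)+\psi(r-t)-2\psi(r)\ge0.
\]
Consider the conditions that, for suitable constants $c,C>0$,
\begin{align}
&\frac{v^{p-1}\bigl(S(u,t)+\varphi(u)\bigr)+u^{p-1}\bigl(S(-v,t)+\varphi(v)\bigr)}{u^{p-1}+v^{p-1}}\ge c\,t^p&&\forall\,u,v,t\ge1,\tag{S1}\label{S1}\\
&S(r,t)\le C\bigl(|t|^p+\varphi(r)\bigr)&&\forall\,r,t\in\R.\tag{S2}\label{S2}
\end{align}
For even $\psi$, condition \eqref{S1} just says that $S(u,t)+\varphi(u)\ge c\,t^p$ for $u,t\ge1$.

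\begin{thm}\label{thm:moment}
Let $\X$ be infinite and let $\varphi$ be a weak moment function.
\begin{enumerate}[label=(\roman*)]
\item Every $\P\in\Pphi$ satisfies $\RL$ if and only if \eqref{S1} holds.
\item Every $\P\in\Pphi$ satisfies $\LR$ if and only if \eqref{S2} holds.
\item \eqref{S1} implies $p\ge2$, and \eqref{S2} implies $p\le2$.
\end{enumerate}
\end{thm}

So counterexamples to $\RL$ exist for every loss of growth type $p<2$ and under every weak moment condition. Those of \citet{koehler2024} concern $p=1$ and symmetric or pinball losses.

\begin{exa}\label{ex:power}
Let $\psi(r)=a\,r_+^p+b\,r_-^p$ with $a,b>0$ and $p>1$, where $r_\pm:=\max\{\pm r,0\}$. Then $S(r,t)$ is comparable to $t^2(|r|+|t|)^{p-2}$. For every $\varphi$, condition \eqref{S1} therefore holds exactly if $p\ge2$, which is the classical uniformly convex case. Condition \eqref{S2} holds exactly if $p\le2$.
\end{exa}

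\begin{exa}\label{ex:interp}
Every $s_0\in(1,2)$ occurs as a sharp threshold. Let $\psi$ interpolate $r^2$ linearly between the points $\pm j^{2/(2-s_0)}$, $j=0,1,2,\dots$, so that $p=2$. The linear piece at a large $r$ has length comparable to $|r|^{s_0/2}$. Hence $|S(r,t)-2t^2|\le C(1+|r|^{s_0}+|t|^{s_0})$, and both conditions hold for $\varphi(r)=1+|r|^s$ if $s_0\le s<2$. If $1\le s<s_0$, then \eqref{S1} fails: let $u=v$ be the midpoint of a distant piece and $t$ half its length.
\end{exa}

\section{Consistency of Regularized Kernel Methods and its Limits}\label{sec:svm}

After recalling SVMs in Section~\ref{sec:svmpre}, we prove their $L_p$-consistency in Section~\ref{sec:svmpos}. Section~\ref{sec:svmneg} shows that no other method succeeds on more moment classes.

\subsection{Prerequisites on regularized kernel methods}\label{sec:svmpre}

Let $H$ be the separable reproducing kernel Hilbert space of a bounded measurable kernel $k$ on $\X$. Then $\|f\|_\infty\le\|k\|_\infty\|f\|_H$, where $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}$. For $\lambda>0$ and $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$, the SVM is
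\[
f_{D_n,\lambda}:=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^n\psi(Y_i-f(X_i))+\lambda\|f\|_H^2 .
\]
Shifting the loss does not change it. For the Gaussian kernel on $\R^d$, the space $H$ is dense in $L_p(\Px)$ for every $\Px$ \citep[Theorem~4.63]{steinwart2008}.

\subsection{Consistency without a moment of order p}\label{sec:svmpos}

Risk consistency of SVMs was shown by \citet{christmann2007} if $\E|Y|^p<\infty$, and by \citet{christmann2009} for shifted Lipschitz losses. Their $L_p$-consistency is due to \citet{koehler2024}, and that of localized SVMs to \citet{koehler2023}. Apart from the pinball case mentioned above, these two works also assume $\E|Y|^p<\infty$. Put
\[
b_n:=\frac1n\,\E\Bigl(\sum_{i=1}^n(1+|Y_i|)^{2(p-1)}\Bigr)^{1/2}.
\]
Splitting the sum according to whether $|Y_i|\le T$ gives
\begin{equation}\label{eq:bn}
b_n\le(1+T)^{p-1}n^{-1/2}+\E\bigl[(1+|Y|)^{p-1}\one_{\{|Y|>T\}}\bigr]\qquad\forall\,T>0.
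\end{equation}
Thus $b_n\to0$ whenever $\E(1+|Y|)^{p-1}<\infty$.

\begin{thm}\label{thm:svm}
Assume that $\E(1+|Y|)^{p-1}<\infty$, that $f^*\in L_p(\Px)$, and that $H$ is dense in $L_p(\Px)$. Let $\P$ satisfy $\RL$ and $\LR$. If $\lambda_n\to0$ and $\lambda_n^{-(p+1)/2}b_n\to0$, then
\[
\|f_{D_n,\lambda_n}-f^*\|_{L_p(\Px)}\to0\qquad\text{in probability.}
\]
\end{thm}

If $\E|Y|^p<\infty$, then $b_n=O(n^{-\min\{1/2,1/p\}})$, and we recover Theorem~4.1 of \citet{koehler2024}. For $p=1$, the condition on $b_n$ reads $\lambda_n^2n\to\infty$, and the two implications hold under the quantile condition of Theorem~\ref{thm:one}. The theorem also covers all losses in Example~\ref{ex:cauchy} if $g,s\in L_p(\Px)$.

\subsection{Consistency of arbitrary learning methods}\label{sec:svmneg}

A \emph{learning method} is a sequence of measurable maps $(D_n,x)\mapsto f_{D_n}(x)$. A failure of $\RL$ only exhibits one bad sequence of functions, which a good method might avoid. On moment classes, the next theorem rules this out.

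\begin{thm}\label{thm:learn}
Let $\X$ be uncountable, let $\varphi$ be a weak moment function, and let $H$ be dense in $L_p(\Px)$ for every $\Px$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some learning method is $L_p$-consistent for every $\P\in\Pphi$.
\item For some sequence $(\lambda_n)$, the SVM is $L_p$-consistent for every $\P\in\Pphi$.
\item Every $\P\in\Pphi$ satisfies $\RL$ and $\LR$, and $\varphi(r)/r^{p-1}\to\infty$ as $r\to\infty$.
\item $p=2$, conditions \eqref{S1} and \eqref{S2} hold, and $\varphi(r)/r\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{thm}

For the least squares loss and its asymmetric version, any moment of order $s>1$ thus suffices when $f^*\in L_2(\Px)$. In Example~\ref{ex:interp}, exactly the moments of order $s\ge s_0$ suffice. No other growth type allows any relaxation.

\begin{cor}\label{cor:nolearn}
Let $\X$ be uncountable and $p\ne2$. Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(r)/r^p\to0$ as $r\to\infty$. For every learning method, there is a $\P$ with $\E\,\Phi(|Y|)<\infty$ and a unique Bayes function in $L_p(\Px)$ for which the method is not $L_p$-consistent.
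\end{cor}

For instance, no method estimates every unique, integrable conditional median consistently in $L_1$. The bad distribution does not depend on $n$, in contrast to minimax impossibility results such as those of \citet{areces2025}. The proof uses random labels on small cells, as in \citet{devroye1982}, and in one boundary case a rare outlier, as in \citet{bahadur1956}. The additional step is to turn a failure of either implication into a mixture whose minimizer is much larger than those of its components are on average.

\section{Discussion}

We have characterized when risk consistency implies $L_p$-consistency. For losses of growth type 1, and for the smooth losses in Theorem~\ref{thm:p}(ii), the deciding quantity is a conditional spread measured by quantiles. Heavy conditional tails do no harm as long as this spread is $p$-integrable over the inputs. If only a moment of $Y$ is assumed, the $p$-th moment is needed by every learning method unless $p=2$, and for $p=2$ the exact requirement can be read off the loss.

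For single distributions and losses outside Theorems~\ref{thm:one} and~\ref{thm:p}(ii), we have shown the quantile condition only to be sufficient. The exact criterion there is Theorem~\ref{thm:main}. Vector-valued outputs are not treated.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:gen}}\label{app:gen}

We use the projection and selection theorems \citep[Theorems~III.22 and~III.23]{castaing1977}: if $(\X,\mathcal A,\Px)$ is complete and $B\in\mathcal A\otimes\mathcal B(\R)$, then the projection of $B$ to $\X$ lies in $\mathcal A$, and on it there is a measurable $f$ with $(x,f(x))\in B$. Applied to level sets, they show that $\min\C_x$ and $d_x(t)$ are measurable in $x$. As $d_x$ is continuous, $\Delta_x(t)$ and $d_x(t)$ are jointly measurable. It follows in the same way that $h_K$ is measurable and that a Bayes function $f^*$ exists.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
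Call $t$ \emph{admissible} at $x$ if it satisfies the constraints in the definition of $h_K(x)$. Points of $M(x)$ are admissible, and $h_K$ is nonincreasing in $K$. If $K\Ex(f)\le1$, then $f(x)$ is admissible for almost all $x$. This gives \eqref{eq:bound}, and hence (c)$\Rightarrow$(a).

(a)$\Rightarrow$(c). Let $\eps>0$. By (a), there is $\eta>0$ such that
\begin{equation}\label{eq:epseta}
\Ex(f)\le\eta\quad\Longrightarrow\quad\int d_x(f(x))^p\dd\Px(x)\le\eps .
\end{equation}
Let $K\ge(1+\eps)/\eta$ and suppose that $\int h_K\dd\Px>\eps$. For large $N$, the function $g:=(1-1/N)\min\{h_K,N\}$ also has integral greater than $\eps$. Select a measurable $f$ with admissible values such that $F(x):=K\Delta_x(f(x))$ and $G(x):=d_x(f(x))^p$ satisfy $G\ge F+g$. Replace $f$ by $f^*$ where $G$ exceeds a sufficiently large constant. Then $G$ is bounded, $G\ge F$, and still $\int G\dd\Px>\eps$.

By \eqref{eq:epseta}, the finite measure $\nu:=F\dd\Px$ has total mass greater than $K\eta\ge1+\eps$. By admissibility, its point masses are at most 1. Hence $\X$ splits into finitely many sets of $\nu$-measure at most 1: isolate finitely many atoms so that the others have total mass at most 1, and subdivide the atomless part. Adding these sets one at a time, we reach a set $A$ with $\eps<\nu(A)\le1+\eps$. The function $f\one_A+f^*\one_{\X\setminus A}$ has excess risk $\nu(A)/K\le\eta$, while $\int_AG\dd\Px\ge\nu(A)>\eps$. This contradicts \eqref{eq:epseta}.

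(c)$\Rightarrow$(b). By monotonicity, $h_K(x)\downarrow0$ for almost all $x$. Fix such an $x$ and let $\Delta_x(t_n)\to0$. For each $K$, the $t_n$ are eventually admissible, so $\limsup_n d_x(t_n)^p\le h_K(x)$. Now let $K\to\infty$.

(b)$\Rightarrow$(c). Let $h_{K_0}$ be integrable and $K>K_0$. If $t$ is admissible for $K$ and $d_x(t)^p\ge K\Delta_x(t)$, then $(K-K_0)\Delta_x(t)\le h_{K_0}(x)$. Therefore
\[
h_K(x)\le\sup\bigl\{d_x(t)^p:\Delta_x(t)\le h_{K_0}(x)/(K-K_0)\bigr\}.
\]
By (b), this tends to 0 almost surely. Dominated convergence gives (c).
\end{proof}

The functions used in (a)$\Rightarrow$(c) have bounded distance from $M(x)$. If $f^*$ is unique and lies in $L_p(\Px)$, it therefore makes no difference whether $\RL$ is required for all sequences or only for sequences in $L_p(\Px)$.

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Let $\bar b(x):=\int b(x,y)\dd\P(y\,|\,x)$. Integrating $|t-t'|^p\le2^p(|y-t|^p+|y-t'|^p)$ gives
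\[
c\,2^{-p}|t-t'|^p\le\C_x(t)+\C_x(t')+2\bar b(x).
\]
Take $t'=f_0(x)$ for some $f_0$ of finite risk. Then, for almost all $x$, the function $\C_x$ is finite somewhere and has bounded sublevel sets. It is lower semicontinuous by Fatou's lemma. So it attains its minimum, and every minimizing sequence is bounded with all cluster points in $M(x)$. Taking $t'\in M(x)$ instead shows that $h_K(x)\le2K(\min\C_x+\bar b(x))$ for $K=2^p/c$. This bound is integrable, so Theorem~\ref{thm:main}(b) holds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:shift}}\label{app:shift}

Let $\psi'$ be the right derivative of $\psi$. Compare it with difference quotients over intervals of length $1+|r|$, and with $\psi(r)/r$. This gives an $r_0\ge1$ such that
\begin{equation}\label{eq:deriv}
|\psi'(r)|\le C(1+|r|)^{p-1}\ \ \forall\,r,\qquad
\operatorname{sign}(r)\,\psi'(r)\ge c|r|^{p-1}\ \ \forall\,|r|\ge r_0 .
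\end{equation}
For a distribution $\Q$ on $\R$ with finite moment of order $p-1$, the function $\C_\Q(t):=\int\psi(y-t)-\psi(y)\dd\Q(y)$ is thus finite and convex. Its left derivative is
\begin{equation}\label{eq:left}
-\int\psi'(y-t)\dd\Q(y).
\end{equation}
By monotone convergence, this is positive for large $t$ and negative for large $-t$, so $\C_\Q$ has a minimizer. We call it a \emph{minimizer for} $\Q$ and put $\Delta_\Q:=\C_\Q-\min\C_\Q$. We call $\Q$ \emph{centered} if 0 is a minimizer, in which case $\Delta_\Q=\C_\Q$. The law $\Q_x$ of $Y-f^*(x)$ given $X=x$ is centered, and $\Delta_{\Q_x}(t)=\Delta_x(f^*(x)+t)$.

\begin{lem}\label{lem:basic}
Every centered $\Q$ satisfies
\begin{equation}\label{eq:second}
\int S(y,t)\dd\Q(y)=\Delta_\Q(t)+\Delta_\Q(-t),\qquad\int S(y-t,t)\dd\Q(y)\le\Delta_\Q(2t).
\end{equation}
If $p>1$, there are $\theta\in(0,1/2]$ and $c,t_0>0$, depending only on $\psi$, such that
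\begin{equation}\label{eq:ball}
\Delta_\Q(t)\ge c\,|t|^p\,\Q\bigl([-\theta|t|,\theta|t|]\bigr)\qquad\forall\,|t|\ge t_0 .
\end{equation}
\end{lem}

\begin{proof}
The identity is immediate, and the second integral equals $\Delta_\Q(2t)-2\Delta_\Q(t)$. Next,
\[
\Delta_\Q(t)\ge\Delta_\Q(t)-\theta^{-1}\Delta_\Q(\theta t)=\int\psi(y-t)+(\theta^{-1}-1)\psi(y)-\theta^{-1}\psi(y-\theta t)\dd\Q(y).
\]
The integrand is nonnegative by convexity. For $|y|\le\theta|t|$, it is at least
\[
\bigl(c_02^{-p}-C_02^p\theta^{p-1}\bigr)|t|^p-1-C_0/\theta .
\]
Choose $\theta$ small and then $t_0$ large.
\end{proof}

\begin{lem}\label{lem:crit}
\begin{enumerate}[label=(\roman*)]
\item Suppose there are $K>0$ and $h\in L_1(\Px)$ such that $|t|^p\le K\Delta_{\Q_x}(t)+h(x)$ for almost all $x$ and all $t$. Then $\RL$ holds.
\item If $\RL$ holds, there is $\kappa>0$ with the following property. Let $t_1>0$ and let $g\colon\X\to\R$ be measurable such that, for almost all $x$,
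\[
\min\{\Delta_{\Q_x}(t),\Delta_{\Q_x}(-t)\}\le\kappa t^p\qquad\text{whenever }t_1\le t\le g(x).
\]
Then $g_+\in L_p(\Px)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Minimizing sequences of a convex function on $\R$ with a unique minimizer converge to that minimizer. Hence Theorem~\ref{thm:main}(b) holds.

(ii) Let $h_K$ be integrable. Put $\kappa:=1/(2K)$ and $t(x):=(t_1^p+2h_K(x))^{1/p}$. This function lies in $L_p(\Px)$, so $\Px(\{x\})\,t(x)^p\le2$ for all but finitely many atoms $x$. Consider an $x$ outside this finite set and outside the exceptional null sets. If $t(x)\le g(x)$, then one of the points $f^*(x)\pm t(x)$ satisfies $K\Delta_x\le t(x)^p/2$ and is therefore admissible. This gives $h_K(x)\ge t(x)^p/2>h_K(x)$, which is impossible. Thus $g(x)<t(x)$ almost surely outside a finite set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Rescale $\psi$ so that $a_++a_-=1$. Then $\psi'$ increases from $\tau-1$ to $\tau$. For each $\eta>0$, there is thus an $R>0$ with
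\[
\one_{\{r\le-R\}}-\tau-\eta\le-\psi'(r)\le\one_{\{r\le R\}}-\tau+\eta\qquad\forall\,r.
\]
Let $F_x$ be the distribution function of $\P(\cdot\,|\,x)$. By \eqref{eq:left}, the left derivative $\C_x'$ satisfies
\begin{equation}\label{eq:cdf}
F_x(t-R)-\tau-\eta\le\C_x'(t)\le F_x(t+R)-\tau+\eta .
\end{equation}
Write $W_\alpha:=q_{\tau+\alpha}-q_{\tau-\alpha}$.

Suppose that $W_\alpha$ is integrable, and take $\eta=\alpha/2$. Let $I_x:=[q_{\tau-\alpha}(x)-R,\,q_{\tau+\alpha}(x)+R]$. By \eqref{eq:cdf}, we have $\C_x'\ge\eta$ to the right of $I_x$ and $\C_x'\le-\eta$ to its left. Hence $f^*(x)\in I_x$ and $\Delta_x(t)\ge\eta\operatorname{dist}(t,I_x)$. It follows that
\[
|t-f^*(x)|\le\Delta_x(t)/\eta+W_\alpha(x)+2R,
\]
and Lemma~\ref{lem:crit}(i) applies.

Conversely, take $\kappa$ from Lemma~\ref{lem:crit}(ii), and take $\eta=\alpha<\min\{\kappa/2,\tau,1-\tau\}$. By \eqref{eq:cdf}, we have $\C_x'(t)\le\kappa$ for $t<q_{\tau+\alpha}(x)-R$ and $\C_x'(t)\ge-\kappa$ for $t\ge q_{\tau-\alpha}(x)+R$. Integrating from $f^*(x)$ gives
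\begin{align*}
\Delta_{\Q_x}(t)&\le\kappa t\qquad\text{for }0\le t\le q_{\tau+\alpha}(x)-R-f^*(x),\\
\Delta_{\Q_x}(-t)&\le\kappa t\qquad\text{for }0\le t\le f^*(x)-q_{\tau-\alpha}(x)-R.
\end{align*}
One of the two upper limits is at least $g(x):=W_\alpha(x)/2-R$. So $g_+$ is integrable, and therefore $W_\alpha$ is as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
(i) Let $g(x):=\max\{t_0,\sigma_\alpha(x)/\theta\}$. By \eqref{eq:ball}, we have $\Delta_{\Q_x}(t)\ge c\alpha|t|^p$ for $|t|\ge g(x)$. Apply Lemma~\ref{lem:crit}(i) with $h=g^p$.

(ii) Choose $t_1\ge1$ such that the assumption on $\psi''$ holds for $|r|\ge t_1$. Let $t\ge t_1$ and $N\ge2$. If $|r|\ge Nt$, then
\[
S(r,t)\le t^2\sup_{|z-r|\le t}\psi''(z)\le CN^{p-2}t^p.
\]
The case $N=2$, combined with the growth bound for $|r|\le2t$, also gives $S(r,t)\le Ct^p$ for all $r$. If $Nt\le\sigma_\alpha(x)$, then $\Q_x((-Nt,Nt))\le\alpha$, and \eqref{eq:second} yields
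\[
\Delta_{\Q_x}(t)\le C(\alpha+N^{p-2})\,t^p .
\]
Here $C$ does not depend on $\alpha$ or $N$. As $p<2$, we can choose these so that the factor is at most $\kappa$. Apply Lemma~\ref{lem:crit}(ii) with $g=\sigma_\alpha/N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:moment}}

Put $m(\Q):=\int\varphi\dd\Q\ge1$. We will use that $\varphi(r+r')\le C(\varphi(r)+\varphi(r'))$ and $\varphi(r)\le C(1+|r|^p)$.

If $\Q$ has a positive Lebesgue density, then \eqref{eq:left} is strictly increasing in $t$, because $\psi'$ is nondecreasing and not constant. Hence $\C_\Q$ is strictly convex. Let $\Gamma_t$ be the translate of the standard normal distribution whose minimizer is $t$, and let $\Gamma:=\Gamma_0$. Every mixture that gives positive weight to some $\Gamma_t$ has a unique minimizer. By the growth bounds,
\begin{equation}\label{eq:gamma}
c|z|^p\le\Delta_\Gamma(z)\le C|z|^p\qquad\text{for all large }|z|.
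\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(iii)]
For $N\in\N$ and $t\ge1$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{j=1}^NS(jt,t)=\psi((N+1)t)-\psi(Nt)-\psi(t).
\end{equation}
By \eqref{eq:deriv}, this is at most $CN^{p-1}t^p$. The same bound holds with $-jt$ in place of $jt$. So there are $u,v\in\{t,2t,\dots,Nt\}$ for which $S(u,t)$ and $S(-v,t)$ are at most $CN^{p-2}t^p$. Then \eqref{S1} gives $ct^p\le CN^{p-2}t^p+\varphi(Nt)$. Letting $t\to\infty$, we get $c\le CN^{p-2}$ for all $N$, and thus $p\ge2$.

By convexity, \eqref{eq:tele} is also at least $\psi(Nt)/N-\psi(t)$. Under \eqref{S2}, it is at most $CN(t^p+\varphi(Nt))$. Letting $t\to\infty$, we get $c_0N^{p-1}-C_0\le CN$ for all $N$, and thus $p\le2$.
\end{proof}

\begin{lem}\label{lem:Q}
Conditions \eqref{S1} and \eqref{S2} are respectively equivalent to the existence of $K>0$ such that, for all centered $\Q$ with $m(\Q)<\infty$ and all $t\in\R$,
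\begin{align}
|t|^p&\le K\bigl(\Delta_\Q(t)+m(\Q)\bigr),\tag{Q1}\label{Q1}\\
\Delta_\Q(t)&\le K\bigl(|t|^p+m(\Q)\bigr).\tag{Q2}\label{Q2}
\end{align}
If one of these inequalities is violated for a given $K$, then it is violated by some $\Q$ whose only minimizer is 0.
\end{lem}

\begin{proof}
For the last claim, replace $\Q$ by $(1-\eta)\Q+\eta\Gamma$ with a small $\eta>0$. Both $\Delta_\Q(t)$ and $m(\Q)$ are affine on centered distributions, so the violation persists.

For $u,v\ge r_0$, let $\Q_{u,v}:=w\delta_u+(1-w)\delta_{-v}$, where $w\psi'(u)+(1-w)\psi'(-v)=0$. It is centered by \eqref{eq:left}. By \eqref{eq:deriv}, the weights $w$ and $1-w$ are comparable to $v^{p-1}/(u^{p-1}+v^{p-1})$ and $u^{p-1}/(u^{p-1}+v^{p-1})$.

\eqref{S2}$\Leftrightarrow$\eqref{Q2}. The forward direction follows from \eqref{eq:second}. Conversely, if $|r|\ge r_0$, then $\Q=\Q_{|r|,|r|}$ gives
\[
cS(r,t)\le\Delta_\Q(t)+\Delta_\Q(-t)\le2K(|t|^p+\varphi(r)).
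\]
For $|r|<r_0$, the upper growth bound suffices.

\eqref{Q1}$\Rightarrow$\eqref{S1}. For $u,v\ge r_0$, apply \eqref{Q1} and \eqref{eq:second} to $\Q_{u,v}$. If $u\le v$ and $u<r_0$, the left side of \eqref{S1} is at least $(S(u,t)+1)/2$. This is at least $ct^p$, because $S(u,t)\ge\max\{0,c_0t^p-C\}$. The remaining case is symmetric.

\eqref{S1}$\Rightarrow$\eqref{Q1}. We have already shown that $p\ge2$. Since $m(\Q)\ge1$, it suffices to treat $|t|$ above a threshold that does not depend on $\Q$. Let $Z$ have law $\Q$. By \eqref{eq:ball}, we may assume that $\Pr(|Z|>\theta|t|)\ge1/2$. Then
\[
A:=\E|Z|^{p-1}\ge(\theta|t|)^{p-1}/2 .
\]
Let $z:=\gamma t$ with a constant $\gamma\in(0,\theta/2]$ to be chosen. Put $U:=Z-z$ and $A_\pm:=\E[|U|^{p-1}\one_{\{\pm U\ge1\}}]$. We claim that
\begin{equation}\label{eq:balance}
cA\le A_\pm\le CA .
\end{equation}
The upper bound follows from $|z|^{p-1}\le2(\gamma/\theta)^{p-1}A$. For the lower bound, \eqref{eq:left} at 0 and at 1 gives $\E\psi'(Z-1)\le0\le\E\psi'(Z)$. By \eqref{eq:deriv},
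\[
\psi'(r)\le Cr_+^{p-1}-cr_-^{p-1}+C,\qquad\psi'(r-1)\ge cr_+^{p-1}-Cr_-^{p-1}-C .
\]
For either sign, we obtain
\[
A\le C\bigl(\E Z_\pm^{p-1}+1\bigr)\le C_1\bigl(A_\pm+|z|^{p-1}+1\bigr),
\]
where $C_1$ depends only on $\psi$. Fix $\gamma$ so that $2C_1(\gamma/\theta)^{p-1}\le1/4$. For large $|t|$ we also have $C_1\le A/4$, and \eqref{eq:balance} follows.

For large $|t|$, moreover, $|z|\ge1$ and $\Pr(|U|\ge1)\ge1/2$. Use \eqref{S1} with $|z|$ in place of $t$, and multiply it by $u^{p-1}+v^{p-1}$. Integrate $u$ over $[1,\infty)$ and $-v$ over $(-\infty,-1]$, both against the law of $U$. This gives
\[
c|z|^p\bigl(A_+\Pr(U\le-1)+A_-\Pr(U\ge1)\bigr)\le\max\{A_+,A_-\}\,\E\bigl[S(U,z)+\varphi(U)\bigr].
\]
By \eqref{eq:balance} and \eqref{eq:second}, we conclude that $|z|^p\le C(\Delta_\Q(2z)+m(\Q)+\varphi(z))$. For large $|t|$, the term $C\varphi(z)$ is at most $|z|^p/2$. Finally, $\Delta_\Q(2z)\le\Delta_\Q(t)$ by convexity, which proves \eqref{Q1}.
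\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(i) and (ii)]
For $\P\in\Pphi$, the function $x\mapsto m(\Q_x)$ is integrable. Thus \eqref{Q1} gives $\RL$ by Lemma~\ref{lem:crit}(i). Now assume \eqref{Q2} and let $f_n\to f^*$ in $L_p(\Px)$. The functions $\Delta_x(f_n(x))$ are uniformly integrable by \eqref{Q2}, and they tend to 0 in probability because each $\Delta_x$ is continuous. Hence $\Ex(f_n)\to0$.

If \eqref{S1} or \eqref{S2} fails, choose $\Q_j$ and $t_j$ that violate the corresponding inequality of Lemma~\ref{lem:Q} for $K=4^j$, with 0 the only minimizer for $\Q_j$. Put $w_j:=|t_j|^{-p}$ in the first case and $w_j:=1/\Delta_{\Q_j}(t_j)$ in the second. In both cases, $w_j\le w_jm(\Q_j)\le4^{-j}$.

Take distinct points $x_0,x_1,\dots$ of $\X$. For $j\ge1$, give $x_j$ the mass $w_j$ and the conditional distribution $\Q_j$. Give $x_0$ the remaining mass and the conditional distribution $\Gamma$. The resulting $\P$ lies in $\Pphi$ and has $f^*=0$. Let $f_j:=t_j\one_{\{x_j\}}$. In the first case, $\Ex(f_j)\le4^{-j}$ and $\|f_j\|_{L_p(\Px)}=1$. In the second, $\Ex(f_j)=1$ and $\|f_j\|^p_{L_p(\Px)}\le4^{-j}$.
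\end{proof}

\subsection{Proofs for Section~\ref{sec:svmpos}}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
As in \citet{koehler2024}, we compare the SVM with its population version. Constants may depend on $\P$ and $k$.

For bounded $f$, the function $\psi(y-f(x))-\psi(y)$ is $\P$-integrable by \eqref{eq:deriv}, and
\[
\Ex(f)=\Ex(0)+\int\psi(y-f(x))-\psi(y)\dd\P(x,y).
\]
Density of $H$ and $\LR$ give $\inf_H\Ex=0$. Hence $\Ex(0)<\infty$, and $\Ex$ is finite, convex and continuous on $H$. The functional $J(f):=\Ex(f)+\lambda\|f\|_H^2$ thus has a minimizer $f_\lambda\in H$, which satisfies
\begin{equation}\label{eq:strong}
\lambda\|f_\lambda\|_H^2\le\Ex(0),\qquad J(f_\lambda+g)\ge J(f_\lambda)+\lambda\|g\|_H^2\quad\forall\,g\in H.
\end{equation}
As $\lambda\to0$, we have $\Ex(f_\lambda)\le J(f_\lambda)\to\inf_H\Ex=0$. By $\RL$, it follows that $f_\lambda\to f^*$ in $L_p(\Px)$.

Let $\lambda,\eps\in(0,1]$ and $\ell_g(x,y):=\psi(y-f_\lambda(x)-g(x))-\psi(y-f_\lambda(x))$. Put
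\[
V:=\sup_{\|g\|_H\le\eps}\Bigl|\frac1n\sum_{i=1}^n\ell_g(X_i,Y_i)-\E\,\ell_g(X,Y)\Bigr| .
\]
By \eqref{eq:deriv} and \eqref{eq:strong}, $\ell_g(X_i,Y_i)$ is a Lipschitz function of $g(X_i)\in[-\|k\|_\infty,\|k\|_\infty]$. It vanishes at 0 and has Lipschitz constant at most $G_i:=C\lambda^{-(p-1)/2}(1+|Y_i|)^{p-1}$.

Let $\xi_i$ be independent random signs. The contraction principle \citep[Theorem~4.12]{ledoux1991} states that $\E\sup_{a\in T}|\sum_i\xi_i\phi_i(a_i)|\le2\,\E\sup_{a\in T}|\sum_i\xi_ia_i|$ for bounded $T\subseteq\R^n$ and 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$. We symmetrize and apply it, given the data, with $a_i=G_ig(X_i)$:
\[
\E V\le\frac{4\eps}{n}\,\E\Bigl\|\sum_{i=1}^n\xi_iG_ik(\cdot,X_i)\Bigr\|_H\le\frac{4\eps\|k\|_\infty}{n}\,\E\Bigl(\sum_{i=1}^nG_i^2\Bigr)^{1/2}\le C\eps\lambda^{-(p-1)/2}b_n .
\]
If $V<\lambda\eps^2$, then by \eqref{eq:strong} the empirical objective is larger on the sphere $\|f-f_\lambda\|_H=\eps$ than at its center. By convexity, its minimizer then lies inside the sphere. Markov's inequality gives
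\[
\P^n\bigl(\|f_{D_n,\lambda}-f_\lambda\|_H\ge\eps\bigr)\le C\eps^{-1}\lambda^{-(p+1)/2}b_n .
\]
For $\lambda=\lambda_n$, this tends to 0. Since $\|f\|_{L_p(\Px)}\le\|k\|_\infty\|f\|_H$, the theorem follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:svmneg}}

An uncountable complete separable metric space is Borel isomorphic to $[0,1]$, and statement (a) of Theorem~\ref{thm:learn} involves only the Borel structure. For the constructions below, we therefore take $\X=[0,1]$ and use only the uniform marginal distribution.

\begin{lem}\label{lem:local}
Suppose that statement (d) of Theorem~\ref{thm:learn} fails, and let $\eps\in(0,1)$. Then there is a $\bar\Q$ with $m(\bar\Q)<\infty$ and a unique minimizer $\bar t$, where $|\bar t|^{-p}\le\eps$, that has the following property.

Let $I\subseteq[0,1]$ be an interval of length $|\bar t|^{-p}$, and let $\bar\P(\cdot\,|\,x)=\bar\Q$ on $I$. Let $n\in\N$, and let $B$ be a set of data sets with $\bar\P^n(B)\ge0.9$. Then the conditional distributions on $I$ can be changed so that they have unique minimizers $g(x)$ and the resulting distribution $\tilde\P$ satisfies
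\begin{equation}\label{eq:local}
\tilde\P^n(B)\ge0.7,\qquad\int_I|g(x)|^p+m\bigl(\tilde\P(\cdot\,|\,x)\bigr)\dd x\le\eps .
\end{equation}
\end{lem}

\begin{proof}
First suppose that \eqref{S1} or \eqref{S2} fails. For every large $K$, we construct $\eta\in(0,1/2]$ and distributions $\Q^0,\Q^1$ with unique minimizers $0$ and $t'$ such that $\bar\Q:=(1-\eta)\Q^0+\eta\Q^1$ has a unique minimizer $\bar t$ and
\begin{equation}\label{eq:mix}
\eta|t'|^p+m(\bar\Q)\le C|\bar t|^p/K .
\end{equation}
No constant below depends on $K$.

\emph{Case 1: \eqref{S1} fails.} Lemma~\ref{lem:Q} gives a $\Q$ with unique minimizer 0 and a $t$ with $|t|^p>K(\Delta_\Q(t)+m(\Q))\ge K$. Take $\Q^0:=\Q$ and $\Q^1:=\Gamma_t$, so that $t'=t$. Then $\bar t$ minimizes
\[
\Lambda(z):=(1-\eta)\Delta_\Q(z)+\eta\Delta_\Gamma(z-t).
\]
We have $\Lambda(t)\le|t|^p/K$. By \eqref{eq:gamma}, there is $c_1>0$ with $\Lambda(z)\ge\eta c_1|t|^p$ for $|z|\le|t|/2$. The choice $\eta:=2/(c_1K)$ thus forces $|\bar t|>|t|/2$. The left side of \eqref{eq:mix} is at most $C\eta|t|^p+m(\Q)\le C|t|^p/K$.

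\emph{Case 2: \eqref{S2} fails.} Now Lemma~\ref{lem:Q} gives $\Q$ and $t$ with $\Delta_\Q(t)>K(|t|^p+m(\Q))$. By \eqref{eq:deriv}, we have $\Delta_\Q(t)\le C_2(|t|^p+|t|\,m(\Q))$. Hence $|t|>K/C_2\ge1$ once $K\ge C_2$. Take $\Q^0:=\Gamma$, and let $\Q^1$ be the translate of $\Q$ with minimizer $t'=-2t$. Then $\bar t$ minimizes
\[
\Lambda(z):=(1-\eta)\Delta_\Gamma(z)+\eta\Delta_\Q(z+2t).
\]
We have $\Lambda(-2t)\le C_3|t|^p$ by \eqref{eq:gamma}, and $\Lambda(z)\ge\eta\Delta_\Q(t)$ for $|z|\le|t|$ by convexity. The choice $\eta:=2C_3|t|^p/\Delta_\Q(t)\le2C_3/K$ thus forces $|\bar t|>|t|$. The left side of \eqref{eq:mix} is at most $C\eta(|t|^p+m(\Q))+m(\Gamma)\le C|t|^p/K$.

In both cases, fix $K$ so large that the factor $C/K$ in \eqref{eq:mix} is at most $\eps/10$. As $m(\bar\Q)\ge1$, this gives $|\bar t|^{-p}\le\eps$.

Given $I$, $\bar\P$, $n$ and $B$, divide $I$ into $10n^2$ equal cells. Independently for each cell, use the conditional distribution $\Q^1$ with probability $\eta$ and $\Q^0$ otherwise. Call the resulting random distribution $\P_\omega$. With probability at least $0.9$, no two of the $n$ inputs lie in the same cell. Given such inputs, the outputs have the same law under $\E_\omega\P_\omega^n$ as under $\bar\P^n$. Hence $\E_\omega\P_\omega^n(B)\ge0.8$.

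By Markov's inequality, the fraction of cells that carry $\Q^1$ exceeds $10\eta$ with probability at most $0.1$. So there is an $\omega$ for which this fraction is at most $10\eta$ and $\P_\omega^n(B)\ge0.7$. For $\tilde\P:=\P_\omega$, the integral in \eqref{eq:local} is at most
\[
|\bar t|^{-p}\bigl(10\eta|t'|^p+10\eta\,m(\Q^1)+m(\Q^0)\bigr)\le10|\bar t|^{-p}\bigl(\eta|t'|^p+m(\bar\Q)\bigr)\le\eps .
\]

\emph{Case 3: \eqref{S1} and \eqref{S2} hold.} Then $p=2$ by Theorem~\ref{thm:moment}(iii). Since (d) fails, there is $C_4$ with $\varphi(v)\le C_4v$ for arbitrarily large $v$. Take $\bar\Q:=\Gamma_t$ with $t\ge1$. By \eqref{eq:deriv} and \eqref{eq:left}, the number $a:=\int\psi'\dd\Gamma_t$ lies in $(0,Ct]$. For $v\ge r_0$ with $\varphi(v)\le C_4v$, put
\[
\eta:=\frac{a}{a+|\psi'(-v)|}\le\frac{Ct}{v},\qquad\Q:=(1-\eta)\Gamma_t+\eta\delta_{-v}.
\]
Then $\int\psi'\dd\Q=0$, so 0 is the unique minimizer for $\Q$. Moreover, $m(\Q)\le C(\varphi(t)+t)$ uniformly in $v$. Fix $t$ so large that this bound is at most $\eps t^2$, which also gives $t^{-2}\le\eps$. Given $n$, choose $v$ so large that $n\eta\le0.2$, and use $\Q$ on $I$. The probability of $B$ changes by at most $n\eta$, so \eqref{eq:local} holds.
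\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Theorem~\ref{thm:moment} gives (c)$\Leftrightarrow$(d), and (b)$\Rightarrow$(a) is trivial.

(c)$\Rightarrow$(b). The positive numbers
\[
\beta_n:=\inf_{T>0}\Bigl((1+T)^{p-1}n^{-1/2}+\sup_{r>T}\frac{(1+r)^{p-1}}{\varphi(r)}\Bigr)
\]
tend to 0. By \eqref{eq:bn}, we have $b_n\le\beta_n\E\,\varphi(Y)$ for all $\P\in\Pphi$. Apply Theorem~\ref{thm:svm} with $\lambda_n:=\beta_n^{1/(p+1)}$.

(a)$\Rightarrow$(d). Suppose that (d) fails and that a method is $L_p$-consistent on $\Pphi$. Let $\P_0$ have all conditional distributions equal to $\Gamma$, and let $n_0:=1$. We construct distributions $\P_j\in\Pphi$, sample sizes $n_j$ and disjoint intervals $I_j$ recursively.

At step $j$, apply Lemma~\ref{lem:local} with $\eps_j:=2^{-j}/(10n_{j-1})$ to obtain $\bar\Q_j$ and $\bar t_j$. Let $I_j$ be the half-open interval of length $|\bar t_j|^{-p}\le\eps_j$ that starts where $I_{j-1}$ ends, with $I_1$ starting at 0. Replace the conditional distribution of $\P_{j-1}$ on $I_j$ by $\bar\Q_j$. The resulting $\bar\P_j$ lies in $\Pphi$, and the restriction of its Bayes function to $I_j$ has $L_p$-norm 1. By consistency, there is $n_j>n_{j-1}$ such that
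\[
B_j:=\bigl\{D_{n_j}:\|f_{D_{n_j}}\one_{I_j}\|_{L_p}\ge1/2\bigr\}
\]
satisfies $\bar\P_j^{n_j}(B_j)\ge0.9$. Let $\P_j$ be the modification of $\bar\P_j$ that the lemma provides for $n_j$ and $B_j$. It lies in $\Pphi$ by \eqref{eq:local}.

Now let $\P$ have the conditional distributions of $\P_j$ on $I_j$ for every $j$, and $\Gamma$ elsewhere. Since $\sum_j\eps_j<\infty$, \eqref{eq:local} shows that $\P\in\Pphi$. Its Bayes function satisfies $\|f^*\one_{I_j}\|_{L_p}\le\eps_j^{1/p}$. The distributions $\P$ and $\P_j$ differ only over $\bigcup_{i>j}I_i$, which has length at most $1/(10n_j)$. Hence $\P^{n_j}(B_j)\ge0.6$, and so
\[
\P^{n_j}\Bigl(\|f_{D_{n_j}}-f^*\|_{L_p}\ge\tfrac12-\eps_j^{1/p}\Bigr)\ge0.6\qquad\forall\,j.
\]
This contradicts consistency for $\P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nolearn}]
Define
\[
\varphi(r):=\Phi(1)+(1+|r|)^{p-1}+\sup_{u\ge1}\Phi(u)\min\{1,|r|/u\}^p .
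\]
This function is even and nondecreasing in $|r|$. It satisfies $\varphi(r)\ge\Phi(|r|)$ and $\varphi(2r)\le2^p\varphi(r)$. For $r\ge1$, the supremum is at most $r^p\sup_{u\ge r}\Phi(u)/u^p=o(r^p)$. So $\varphi$ is a weak moment function. Since $p\ne2$, the claim follows from the implication (a)$\Rightarrow$(d), whose proof does not involve $H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Areces and Duchi(2025)]{areces2025}
F.~Areces and J.~Duchi. Distribution free M-estimation. arXiv:2505.22807, 2025.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.

\bibitem[Castaing and Valadier(1977)]{castaing1977}
C.~Castaing and M.~Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Mathematics 580. Springer, 1977.

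\bibitem[Christmann and Steinwart(2007)]{christmann2007}
A.~Christmann and I.~Steinwart. Consistency and robustness of kernel-based regression in convex risk minimization. \emph{Bernoulli}, 13:799--819, 2007.

\bibitem[Christmann et~al.(2009)]{christmann2009}
A.~Christmann, A.~Van~Messem, and I.~Steinwart. On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface}, 2:311--327, 2009.

\bibitem[Devroye(1982)]{devroye1982}
L.~Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 4:154--157, 1982.

\bibitem[Hable and Christmann(2014)]{hable2014}
R.~Hable and A.~Christmann. Estimation of scale functions to model heteroscedasticity by regularised kernel-based quantile methods. \emph{Journal of Nonparametric Statistics}, 26:219--239, 2014.

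\bibitem[Huber(1967)]{huber1967}
P.~J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 221--233, 1967.

\bibitem[K\"ohler(2023)]{koehler2023}
H.~K\"ohler. Lp- and risk consistency of localized SVMs. arXiv:2305.09385, 2023.

\bibitem[K\"ohler(2024)]{koehler2024}
H.~K\"ohler. On the connection between Lp- and risk consistency and its implications on regularized kernel methods. \emph{Journal of Machine Learning Research}, 25(213):1--33, 2024. arXiv:2303.15210.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mao et~al.(2025)]{mao2025}
A.~Mao, M.~Mohri, and Y.~Zhong. Enhanced $H$-consistency bounds. In \emph{Algorithmic Learning Theory}, 2025. arXiv:2407.13722.

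\bibitem[Musielak(1983)]{musielak1983}
J.~Musielak. \emph{Orlicz Spaces and Modular Spaces}. Lecture Notes in Mathematics 1034. Springer, 1983.

\bibitem[Steinwart(2007)]{steinwart2007}
I.~Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 26:225--287, 2007.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Steinwart and Christmann(2011)]{steinwart2011}
I.~Steinwart and A.~Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17:211--225, 2011.

\end{thebibliography}
\end{document}
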